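# Shorter Proofs of Three Asymptotic Results for Monotone Mean Field Games of Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graber, Matter, and Rosengartner recently studied three kinds of limits for mean field games of controls on the torus with a monotone Lagrangian of power growth. We give shorter proofs of their theorems, organized around one identity for the Hamilton–Jacobi equation. First, we obtain the large discount limits of bounded solutions from the linear maximum principle. Next, we construct stationary equilibria and let the discount or the viscosity vanish. The vanishing viscosity limit requires second-order bounds on the data, and convergence of the whole family requires a monotone coupling (strictly monotone for vanishing viscosity). Finally, we prove convergence of long-time averages for a monotone coupling and a uniformly convex, state-independent Lagrangian. Here we assume that the coupling is state-independent, or that it is semiconcave and the Hamiltonian is uniformly convex.

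## 1 Introduction

Mean field games, due to Lasry and Lions [19] and to Huang, Malhamé, and Caines [14], describe equilibria among a continuum of small players. In a mean field game of controls (MFGC), a player's cost involves the joint law $\mu$ of the states and controls of the population. Kobeissi [15] established existence on finite horizons when the Lagrangian is monotone in $\mu$.

For interaction through the states alone, large discount limits were studied in [2, 3], and rates were found in [8]. Long-time averages were treated in [6], and a later approach that avoids the master equation appears in [9].

Graber, Matter, and Rosengartner [13] extended this theory to MFGCs. Their paper announces three results, on large discounts, stationary systems, and long-time averages, without singling out one as the main theorem. We therefore reprove all three, which together comprise the eight theorems of [13]. No lemma of [13] or [15] is used.

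### 1.1 Notation & Preliminaries

The torus $\mathbb T^d$, $d\ge1$, has unit volume. Let $\mathcal P$ be the space of probability measures on $\mathbb T^d$, and $\mathcal P_R$ the space of those on $\mathbb T^d\times\{|a|\le R\}$. Both are compact for the Wasserstein distance $W_1$. Joint laws of states and controls are always compactly supported. Fix conjugate exponents $q,q'\in(1,\infty)$ and write
$$N(\mu)=\int|a|^{q'}d\mu(x,a),\qquad \delta_hu=u(\cdot+h)-u,\qquad D=D_x .$$
Unless we say otherwise, $C$ depends only on $d$ and the constants in the assumptions.

**Definition 1.1.** For $\nu>0$, $\lambda\ge0$, and $\gamma\ge1$, consider on $[0,T)\times\mathbb T^d$ the system
$$\begin{cases}-\partial_tu-\nu\Delta u+H(t,x,Du,\mu)+\lambda u=\gamma f(t,x,m),\\ \partial_tm-\nu\Delta m+\operatorname{div}(m\alpha)=0,\qquad m(0)=m_0,\\ \mu=(I,\alpha)\#m,\qquad \alpha=-D_pH(t,x,Du,\mu).\end{cases}\tag{1}$$
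A *solution* has $u$ and $Du$ continuous, has $m$ and $\mu$ continuous in time, and satisfies the PDEs in distributions. If $T<\infty$, we require continuity up to $T$ and $u(T)=g(\cdot,m(T))$. If $T=\infty$, we require that $u$ be bounded.

A growth condition for $T=\infty$ is implicit in the use of the maximum principle in [13]. One is needed, since $u+e^{\lambda t}$ solves (1) whenever $u$ does.

Besides basic compactness theorems, we use the following classical facts.

**(F1) Maximum principle.** Let $z$ be $C^{1,2}$ on $[t,S)\times\mathbb T^d$ and continuous up to $S$. If $-\partial_sz-\nu\Delta z-b\cdot Dz+\lambda z\le k(s)$ for some vector field $b$ and some continuous $k$, then
$$\max z(t)\le e^{-\lambda(S-t)}\max z(S)+\int_t^Se^{-\lambda(s-t)}k(s)\,ds.$$

**(F2) Linear regularity** [11, 12]. The $W^{2,r}$ and Schauder estimates hold for the Laplacian. A solution of the heat equation with bounded source has a gradient that is Hölder in $x$, locally uniformly in $t$. The solution is $C^{1,2}$ if the source is continuous and Hölder in $x$, locally uniformly in $t$.

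**(F3) Linear Fokker–Planck equations** [4, 12, 17]. Let $\nu>0$, and let $\alpha$ and $m_0$ be bounded. The second equation of (1) has a unique probability solution and obeys the comparison principle. On bounded time intervals, $m$ is bounded, $m\in L^2(H^1)$, and $\partial_tm\in L^2(H^{-1})$. For $\lambda\ge0$, the equation $\lambda m-\nu\Delta m+\operatorname{div}(m\alpha)=\lambda$ also has a unique probability solution. Its density is positive, continuous, and in $H^1$, and it is $C^1$ if $\alpha$ is Lipschitz.

**(F4) Fixed points.** Let $J$ be continuous on $K\times K$ and affine in its second variable, where $K$ is a nonempty compact convex set in a locally convex space. Then some $\mu\in K$ minimizes $J(\mu,\cdot)$ (Kakutani–Fan–Glicksberg). A continuous compact map $\Phi$ of a Banach space has a fixed point if the solutions of $u=\theta\Phi(u)$, $0<\theta\le1$, form a bounded set (Schaefer).

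**(F5) First-order equations** [5, 21]. If uniformly semiconcave functions converge uniformly, their gradients converge a.e. Viscosity solutions are stable under locally uniform limits, including vanishing viscosity. For $\lambda>0$ and continuous $G$, the equation $\lambda u+G(x,Du)=0$ has at most one Lipschitz viscosity solution on $\mathbb T^d$.

### 1.2 Summary of Our Results

**Large discount.** Theorem 2.4 contains Theorems 2.6 and 2.12 of [13]. The gradient bound in [13] comes from a Bernstein computation with a doubly exponential weight. We replace it by applying (F1) to $\delta_hu-C_0^2|h|u$. This also improves the bound $e^{-\lambda(T-t)/2}+\lambda^{-1/2}$ to $e^{-\lambda(T-t)}+\lambda^{-1}$. One more use of (F1) identifies the limiting drift, without relaxed limits or semiconcavity.

**Stationary systems.** Theorems 3.3 and 3.4 contain Theorems 3.7, 3.9, 3.11, and 3.12 of [13]. Equilibria come from a best-response problem on a compact set of measures. This removes the homotopy of Lagrangians, the renormalization of densities, and the separate fixed-point problem for $\mu$.

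**Long-time averages.** Theorem 4.2 contains Theorems 4.6 and 4.8 of [13]. One weighted energy inequality replaces the decay lemma quoted from [6], the identification of weak limits, and the selection of good times. Strong convergence then holds without assumptions D5 and D8 of [13].

As in [13], the time-dependent theorems concern given solutions. We do not revisit their existence.

The individual tools have precedents.

- The duality argument is that of Lasry and Lions [19]. The comparison with the zero control and the content of Lemma 2.1 are due to Kobeissi [15].
- Translating an optimal control to obtain Lipschitz and semiconcavity bounds is classical [5, 10]. Moving translations are used in [9].
- Step 2 of Theorem 2.4 is a maximum principle counterpart of the gradient representation in [8].
- Fixed points on relaxed controls or occupation measures appear in [1, 16].
- The weighted inequality of Section 4 is a relative entropy computation in the sense of [20].
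- From [13] we keep the short stationary Bernstein estimate, which goes back to [18], the stationary compactness arguments, and the use of entropy to obtain the rate $\sqrt\nu$.

### 1.3 Assumptions

The following hold throughout, with uniform constants on $[0,\infty)$ when $T=\infty$.

**A1.** $L(t,x,a,\mu)$ is differentiable in $(x,a)$. For each $R$, the functions $L$, $D_xL$, and $D_aL$ are jointly continuous for $\mu\in\mathcal P_R$.

**A2.** The supremum $H(t,x,p,\mu)=\sup_a\{-a\cdot p-L(t,x,a,\mu)\}$ has exactly one maximizer.

**A3.** $\int\big(L(t,\cdot,\mu_1)-L(t,\cdot,\mu_2)\big)\,d(\mu_1-\mu_2)\ge0$.

**A4.** $L\ge C_0^{-1}|a|^{q'}-C_0(1+N(\mu))$.

**A5.** $|L|+|D_xL|\le C_0(1+|a|^{q'}+N(\mu))$.

**A6.** $f$ and $Df$ are continuous in $(t,x,m)$, and $m_0$ is a probability density. The quantities $|f|$, $|Df|$, $\|g(\cdot,m)\|_{C^2}$, and $\|m_0\|_\infty$ are at most $C_0$.

These are A1–A6 of [13], with A6 weakened. Continuity of $Df$ is how A6 is used in the proof of [13, Theorem 2.12]. The next conditions are imposed only where they are named.

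**(S)** $f$ is semiconcave in $x$ with constant $C_0$, and $H$ is $C^2$ in $(x,p)$. For $|p|\le R$ and $\mu\in\mathcal P_R$,
$$C_R^{-1}I\le D^2_{pp}H\le C_RI,\qquad |D^2_{px}H|\le C_R,\qquad D^2_{xx}H\ge-C_RI.$$

**(M)** $\int(f(\cdot,m_1)-f(\cdot,m_2))\,d(m_1-m_2)\ge0$.

**(U)** For $\mu\in\mathcal P_R$, we have $L(x,a,\mu)-L(x,b,\mu)-D_aL(x,b,\mu)\cdot(a-b)\ge C_R^{-1}|a-b|^2$.

**(X)** One of the following holds:

1. $L$ and $f$ do not depend on $x$.
2. $H$ does not depend on $x$, it is $C^2$ in $p$ with $D^2_{pp}H\ge C_0^{-1}I$ for all $(p,\mu)$, and $f$ is semiconcave with constant $C_0$.

In the labels of [13], (S) follows from B3, C1, and C2, and also from C1 and D2. Conditions (M) and (U) are D3 and D4. Each of D6 and D7 implies (X).

The maximizer $a$ in A2 satisfies $L(a)+a\cdot p\le L(0)$. By A4, A5, and Young's inequality, $|a|^{q'}\le C(1+|p|^q+N(\mu))$. Being unique and locally bounded, it depends continuously on $(t,x,p,\mu)$ for $\mu\in\mathcal P_R$. Hence $H$ is $C^1$ in $(x,p)$, with $D_pH=-a$, $D_xH=-D_xL(a)$, and $p=-D_aL(a)$. Using A5 again,
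$$|H|+|D_xH|+|D_pH|^{q'}\le C(1+|p|^q+N(\mu)),\qquad H\ge C^{-1}|p|^q-C(1+N(\mu)).\tag{2}$$

### 1.4 A Motivating Example

**Example 1.2.** Let $d=1$, $0<\kappa<1$, and $\bar a(\mu)=\int a\,d\mu$. The linear demand Lagrangian of [7] is
$$L=a^2+\kappa a\,\bar a(\mu)-(1-\kappa)a.$$
The integral in A3 equals $\kappa(\bar a(\mu_1)-\bar a(\mu_2))^2$, and $D^2_{pp}H=\frac12$. All the conditions above on $L$ and $H$ hold with $q=2$. Our Sections 3 and 4 include this example, since they do not need the restriction $d\ge2$ of [13].

## 2 Time-Dependent MFGCs with Large Discount

### 2.1 A Priori Estimates

We start with two consequences of monotonicity at a fixed time, which we omit from the notation.

**Lemma 2.1.**

(a) For every $\mu$ and every $n\in\mathcal P$,
$$N(\mu)\le2C_0^2+C_0\int L(\cdot,\mu)\,d(\mu-n\otimes\delta_0).$$

(b) Let $m\in\mathcal P$, and let $p$ be a continuous vector field with $|p|\le K$. At most one $\mu$ satisfies $\mu=(I,\alpha)\#m$ with $\alpha=-D_pH(\cdot,p,\mu)$. For this $\mu$, we have $\|\alpha\|_\infty\le C_K$.

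*Proof.* (a) Put $\sigma=n\otimes\delta_0$, so that $N(\sigma)=0$. By A3–A5,
$$\int L(\cdot,\mu)\,d(\mu-\sigma)\ge\int L(\cdot,\sigma)\,d(\mu-\sigma)\ge C_0^{-1}N(\mu)-2C_0.$$

(b) Optimality gives $L(x,\alpha,\mu)-L(x,0,\mu)\le K|\alpha|$. Part (a) with $n=m$ then yields $N(\mu)\le2C_0^2+C_0KN(\mu)^{1/q'}$. This bounds $N(\mu)$, and (2) bounds $\alpha$.

Given two solutions, set $\Gamma_i(x,a)=L(x,a,\mu_i)+a\cdot p(x)+H(x,p(x),\mu_i)$. This function is nonnegative and vanishes exactly on the graph of $\alpha_i$. Since $\mu_1$ and $\mu_2$ have the same first marginal,
$$\int\Gamma_1d\mu_2+\int\Gamma_2d\mu_1=-\int\big(L(\cdot,\mu_1)-L(\cdot,\mu_2)\big)\,d(\mu_1-\mu_2)\le0.$$
So $\mu_2$ is carried by the graph of $\alpha_1$, and $\mu_2=\mu_1$. ∎

For a solution of (1), part (b) keeps $\mu(t)$ in some $\mathcal P_R$ on bounded time intervals. Thus $u$ solves a backward heat equation with continuous source. By (F2), $Du$ is Hölder in $x$. The source is then Hölder in $x$ too, so $u$ is $C^{1,2}$ for $t<T$.

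Define the running cost and the optimality gap by
$$c(t,x,a)=L(t,x,a,\mu(t))+\gamma f(t,x,m(t)),$$
$$\Gamma(t,x,a)=L(t,x,a,\mu(t))+a\cdot Du+H(t,x,Du,\mu(t)).$$
Again $\Gamma\ge0$, with equality exactly at $a=\alpha(t,x)$. Under (U), we have $\Gamma\ge C_R^{-1}|a-\alpha|^2$, because $Du=-D_aL(\alpha)$. The Hamilton–Jacobi equation says that
$$-\partial_tu-\nu\Delta u-a\cdot Du+\lambda u=c-\Gamma\qquad\text{for every }a\in\mathbb R^d.\tag{3}$$

We use (3) in two ways. First, call a flow of joint laws $\sigma(s)$ *admissible* if
$$\frac d{ds}\int\phi\,d\sigma=\int(\nu\Delta\phi+a\cdot D\phi)\,d\sigma\qquad\text{for all }\phi\in C^2(\mathbb T^d).$$
The flow $\mu$ is admissible, and $\int\Gamma\,d\mu=0$. Integrating (3) against an admissible flow gives
$$\int_t^Se^{-\lambda(s-t)}\int(c-\Gamma)\,d\sigma\,ds=\int u(t)\,d\sigma(t)-e^{-\lambda(S-t)}\int u(S)\,d\sigma(S).\tag{4}$$

Second, let $\mathcal L=-\partial_t-\nu\Delta-\alpha\cdot D+\lambda$. Taking $a=\alpha(t,x)$ in (3), at both $x$ and $x+h$, gives
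$$\mathcal Lu=c(t,x,\alpha),\qquad \mathcal L\,\delta_hu\le c(t,x+h,\alpha)-c(t,x,\alpha).\tag{5}$$

The next two lemmas use only the Hamilton–Jacobi equation and its terminal or boundedness condition. The flows $m$ and $\mu$ are regarded as given.

**Lemma 2.2.** Let $\lambda>0$. With $C$ independent of $\lambda,\gamma,\nu,T$,
$$\|u(t)\|_{C^1}\le C\Theta(t),\qquad \Theta(t)=e^{-\lambda(T-t)}+\int_t^Te^{-\lambda(s-t)}\big(\gamma+N(\mu(s))\big)\,ds.$$
The first term of $\Theta$ is zero when $T=\infty$.

*Proof.* Put $k=1+\gamma+N(\mu)$. From (3) with $a=0$, and from (5), assumptions A4–A6 give
$$(-\partial_t-\nu\Delta+\lambda)u\le C_0k,\qquad \mathcal Lu\ge C_0^{-1}|\alpha|^{q'}-C_0k,\qquad \mathcal L\,\delta_hu\le C_0|h|(|\alpha|^{q'}+k).$$
Apply (F1) with $S=T$, or let $S\to\infty$ and use that $u$ is bounded. The first two inequalities yield $|u|\le C\Theta$.

For $z=\delta_hu-C_0^2|h|u$, the terms $|\alpha|^{q'}$ cancel, leaving $\mathcal Lz\le C|h|k$. If $T<\infty$, then $z(T)\le C|h|$, and otherwise $z$ is bounded. So (F1) gives $z\le C|h|\Theta$. Hence $\delta_hu\le C|h|\Theta$ for every $h$. ∎

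**Lemma 2.3.** Let $\gamma=1$ or $\gamma=\lambda\ge1$, and let $f$ be semiconcave with constant $C_0$. Suppose that $H(t,\cdot,\cdot,\mu(t))$ is $C^2$ and that, for $|p|\le\|Du(t)\|_\infty$,
$$D^2_{pp}H\ge K^{-1}I,\qquad|D^2_{px}H|\le K,\qquad D^2_{xx}H\ge-KI.$$
Then $D^2u\le C_KI$ for $t<T$, uniformly in $\lambda,\nu,T$. In particular, if (S) holds, $|Du|\le R$, and $\mu(t)\in\mathcal P_R$, then $\operatorname{div}\alpha\ge-C$, with $C$ depending also on $R$.

*Proof.* Fix $t_0<T$ and $\xi\in\mathbb R^d$. For $t_0\le t\le S=\min(t_0+1,T)$, set
$$h=(t_0+1-t)\xi,\qquad u_\pm(t,x)=u(t,x\pm h),\qquad p_\pm=Du_\pm,\qquad p=Du.$$
Omitting $t$ and the measures, we have
$$\mathcal Lu_\pm=\gamma f(x\pm h)-G_\pm(p_\pm),\qquad\text{where } G_\pm(y)=H(x\pm h,y)+(\alpha\mp\xi)\cdot y.$$
Here $D^2G_\pm\ge K^{-1}I$ and $|DG_\pm(p)|\le(K+1)|\xi|$, so $G_\pm(p_\pm)\ge G_\pm(p)-C|\xi|^2$. Therefore $z=u_++u_--2u$ satisfies
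$$\mathcal Lz\le\gamma C_0|h|^2-\big(H(x+h,p)+H(x-h,p)-2H(x,p)\big)+C|\xi|^2\le C\gamma|\xi|^2.$$
Also $z(S)\le C|\xi|^2$, since either $h(S)=0$ or $u(S)=g$. As $\gamma\int_0^1e^{-\lambda s}ds\le1$, (F1) gives $z(t_0)\le C|\xi|^2$. This is the bound on $D^2u$.

The last assertion follows from $\operatorname{div}\alpha=-\operatorname{tr}(D^2_{px}H+D^2_{pp}H\,D^2u)$. ∎

### 2.2 Asymptotic Behavior of the Discounted and Rescaled MFGCs

We treat two cases together:

- **(i)** $\gamma=1$, $T<\infty$ is fixed, and $P(t,x,m)=0$.
- **(ii)** $\gamma=\lambda$, $T=\infty$, and $P(t,x,m)=Df(t,x,m)$.

In case (ii), the unknown of the rescaled system of [13] is $u/\lambda$. Part (a) below bounds its $C^1$ norm by $C/\lambda$.

**Theorem 2.4.** Assume A1–A6. For $\lambda\ge1$, let $(u_\lambda,m_\lambda,\mu_\lambda)$ solve (1) in case (i) or (ii), with bounded viscosities $\nu_\lambda\to\nu_\infty\ge0$. The following hold, with constants that may depend on $\sup\nu_\lambda$.

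(a) We have $\|u_\lambda(t)\|_{C^1}\le C(e^{-\lambda(T-t)}+\gamma/\lambda)$ and
$$W_1(m_\lambda(t),m_\lambda(s))\le C|t-s|^{1/2}\qquad\text{for }|t-s|\le1.$$
Thus $(m_\lambda)$ is relatively compact in $C([0,S];\mathcal P)$ for every finite $S\le T$.

(b) As $\lambda\to\infty$, $Du_\lambda-P(t,x,m_\lambda(t))\to0$ locally uniformly on $[0,T)\times\mathbb T^d$.

(c) Every limit point $m$ of $(m_\lambda)$ as $\lambda\to\infty$ is a distributional solution of
$$\begin{cases}\partial_tm-\nu_\infty\Delta m-\operatorname{div}\big(mD_pH(t,x,P(t,x,m),\mu)\big)=0,\qquad m(0)=m_0,\\ \mu=\big(I,-D_pH(t,\cdot,P(t,\cdot,m),\mu)\big)\#m.\end{cases}$$

(d) If (S) also holds, then $\|m_\lambda(t)\|_\infty\le C_0e^{Ct}$.

*Proof.* **Step 1: bounds.** We drop the index $\lambda$. Fix $t$, and let $n(s)=e^{\nu(s-t)\Delta}m(t)$. The flow $\sigma=n\otimes\delta_0$ is admissible. Subtracting the identities (4) for $\mu$ and $\sigma$ gives
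$$\int_t^Se^{-\lambda(s-t)}\int c\,d(\mu-\sigma)\,ds\le2e^{-\lambda(S-t)}\|u(S)\|_\infty.$$
By Lemma 2.1(a), the inner integral is at least $C_0^{-1}N(\mu)-C\gamma$. Letting $S\to T$, we get $\Theta(t)\le C(e^{-\lambda(T-t)}+\gamma/\lambda)$. Lemma 2.2 now gives the first bound in (a). By Lemma 2.1(b), $|\alpha|\le R$ with $R$ independent of $\lambda$.

Let $\phi$ be 1-Lipschitz, and test the equation for $m$ with its mollification at scale $\varepsilon$. This gives
$$\int\phi\,d(m(t)-m(s))\le2\varepsilon+C|t-s|(1+\varepsilon^{-1}).$$
The choice $\varepsilon=|t-s|^{1/2}$ and the Arzelà–Ascoli theorem complete (a).

Under (S), Lemma 2.3 gives $\operatorname{div}\alpha\ge-C$. Then $C_0e^{Ct}$ is a supersolution of the equation for $m$, which proves (d).

**Step 2: the gradient.** In case (i), part (b) follows from (a). In case (ii), fix $S<\infty$ and put $F(t,x)=f(t,x,m(t))$. By A6 and (a), the functions $DF$ are equicontinuous on $[0,S+1]\times\mathbb T^d$. Given $\varepsilon>0$, mollification at a scale independent of $\lambda$ therefore produces $F^\varepsilon$ with $|DF-DF^\varepsilon|\le\varepsilon$, with $|DF^\varepsilon|\le C_0$, and with derivatives up to order three bounded by $C_\varepsilon$.

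Since $\alpha$ is bounded, (5) gives $\mathcal L\,\delta_hu\le C|h|+\lambda\delta_hF$. Hence
$$\mathcal L\,\delta_h(u-F^\varepsilon)\le(C_\varepsilon+\lambda\varepsilon)|h|.$$
By (F1) on $[t,S+1]$,
$$|Du-DF^\varepsilon|\le Ce^{-\lambda}+C_\varepsilon/\lambda+\varepsilon\qquad\text{for }t\le S.$$
Letting $\lambda\to\infty$ and then $\varepsilon\to0$ proves (b).

**Step 3: the limit.** Suppose $m_\lambda\to m$ along a sequence, and fix $t<T$. By (b), $Du_\lambda(t)\to P(t,\cdot,m(t))$ uniformly. By continuity of $D_pH$, every limit point of $\mu_\lambda(t)$ in $\mathcal P_R$ satisfies the fixed-point relation in (c). Lemma 2.1(b) allows only one such point, so $\mu_\lambda(t)\to\mu(t)$.

For $\phi\in C_c^\infty([0,T)\times\mathbb T^d)$, dominated convergence now lets us pass to the limit in
$$\int_0^T\!\!\int(\partial_t\phi+\nu_\lambda\Delta\phi+a\cdot D\phi)\,d\mu_\lambda\,dt=-\int\phi(0)\,dm_0.$$
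This proves (c). ∎

## 3 Stationary Models

From now on, $\gamma=1$, and $L$ and $f$ do not depend on $t$. For $\lambda,\nu\in[0,1]$, not both zero, consider
$$\begin{cases}\lambda u+\rho-\nu\Delta u+H(x,Du,\mu)=f(x,m),\\ \lambda m-\nu\Delta m+\operatorname{div}(m\alpha)=\lambda,\\ \mu=(I,\alpha)\#m,\qquad\alpha=-D_pH(x,Du,\mu).\end{cases}\tag{6}$$
We set $\rho=0$ when $\lambda>0$. In the ergodic case $\lambda=0$, the constant $\rho$ is an unknown. The function $m$ is a probability density solving its equation in distributions. We require $u\in C^2$ if $\nu>0$. If $\nu=0$, then $u$ is a viscosity solution. In that case it is Lipschitz by the coercivity in (2), and it satisfies the equation a.e.

Call a joint law $\sigma$ *admissible* if
$$\int(\lambda\phi-\nu\Delta\phi-a\cdot D\phi)\,d\sigma=\lambda\int\phi\,dx\qquad\text{for all }\phi\in C^2(\mathbb T^d).$$
The second equation of (6) says that $\mu$ is admissible. The measure $\sigma_0=dx\otimes\delta_0$ is admissible too. Whenever $u$ solves the first equation, (3) gives
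$$\int c\,d\sigma=\lambda\int u\,dx+\rho+\int\Gamma\,d\sigma\qquad\text{for admissible }\sigma.\tag{7}$$
For $\nu=0$, we use (7) only when the first marginal of $\sigma$ has a density. Lipschitz test functions are then allowed, by mollification and dominated convergence.

In particular, every solution of (6) satisfies
$$\int c\,d\mu\le\int c\,d\sigma_0.\tag{8}$$
For two solutions, (7) gives $\int c_1\,d(\mu_2-\mu_1)=\int\Gamma_1d\mu_2$. Adding the symmetric identity and using A3, we obtain
$$\int\Gamma_1d\mu_2+\int\Gamma_2d\mu_1+\int\big(f(\cdot,m_1)-f(\cdot,m_2)\big)\,d(m_1-m_2)\le0.\tag{9}$$

**Lemma 3.1.** Fix $\nu>0$ and a bound on $|\alpha|$. The time-dependent solutions in (F3) with $m_0\le C_0$ are bounded uniformly in time. The stationary ones are bounded in $L^\infty\cap H^1$, uniformly in $\lambda\in[0,1]$.

*Proof.* Write Duhamel's formula over the preceding time interval of length $\tau$, or from time $0$ if $t<\tau$. We have $\int m=1$, $\lambda(1-m)\le1$, and $\|\operatorname{div}e^{\nu s\Delta}V\|_\infty\le Cs^{-1/2}\|V\|_\infty$. Hence, on any bounded time interval $[0,S]$,
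$$\sup m\le C_\tau+C\sqrt\tau\,\sup m.$$
Choose $\tau$ so that $C\sqrt\tau=\frac12$. The $H^1$ bound follows by testing the stationary equation with $m$. ∎

**Lemma 3.2.** Let $\lambda>0$, and let $\mu$ be any joint law, with first marginal $m$, that satisfies (8). Every solution $u$ of the first equation of (6) obeys
$$N(\mu)+\lambda\|u\|_\infty+\|Du\|_\infty+\|\alpha\|_\infty\le R_0,$$
where $R_0$ is independent of $\lambda,\nu,\mu$. If $\nu>0$, such a solution exists.

*Proof.* Lemma 2.1(a) and (8) bound $N(\mu)$. Evaluating the equation at the extrema of $u$ bounds $\lambda u$. By (2), it remains to bound $Du$, and for $\nu=0$ this follows from coercivity.

Let $\nu>0$ and $w=\frac12|Du|^2$. Since $\Delta u\in C^1$, we have $u\in W^{3,r}$ for all finite $r$, and $\Delta w=|D^2u|^2+Du\cdot D\Delta u$ is continuous. Differentiating the equation gives
$$2\lambda w-\nu\Delta w+\nu|D^2u|^2+D_pH\cdot Dw=(Df-D_xH)\cdot Du.$$
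At a maximum point of $w$, where $|Du|=K$, it follows that $\nu|D^2u|^2\le CK(1+K^q)$. The equation also gives $\nu\Delta u\ge K^q/C-C$ there. Thus
$$(K^q/C-C)_+^2\le d\nu^2|D^2u|^2\le CK(1+K^q).$$
Since $2q>q+1$, this bounds $K$.

For existence, consider $\Phi(u)=(\lambda-\nu\Delta)^{-1}(f-H(\cdot,Du,\mu))$, which is continuous and compact on $C^1$. If $u=\theta\Phi(u)$, then by (F2) $u$ is a $C^2$ solution with discount $\lambda/\theta$ and viscosity $\nu/\theta$. Lemma 2.2 with $T=\infty$ gives $\|u\|_{C^1}\le C/\lambda$, so Schaefer's theorem applies. ∎

**Theorem 3.3.** Assume A1–A6 with time-independent data, and fix $\nu\in(0,1]$. Then (6) has a solution for every $\lambda\in[0,1]$.

If (M) holds, the solution is unique, up to a constant in $u$ when $\lambda=0$. In that case, let $(u,\rho,m,\mu)$ be the ergodic solution with $u(0)=0$. As $\lambda\to0$:

1. $u_\lambda-u_\lambda(0)\to u$ in $C^2$, and $\lambda u_\lambda(0)\to\rho$.
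2. $m_\lambda\to m$ weakly in $H^1$ and strongly in $L^r$ for all $r<\infty$.
3. $\mu_\lambda\to\mu$ in $W_1$.

*Proof.* **Existence for $\lambda>0$.** The set $K$ of admissible measures in $\mathcal P_{R_0}$ is compact and convex, and it contains $\sigma_0$. By (F4), some $\mu\in K$, with first marginal $m$, minimizes
$$\sigma\mapsto\int\big(L(\cdot,\mu)+f(\cdot,m)\big)\,d\sigma\qquad\text{over }K.$$
Then (8) holds, so Lemma 3.2 supplies $u$ with $|\alpha|\le R_0$.

Let $n$ solve the stationary Fokker–Planck equation with drift $\alpha$. The measure $\sigma=(I,\alpha)\#n$ lies in $K$ and has $\int\Gamma\,d\sigma=0$. By (7) and minimality, $\int\Gamma\,d\mu=0$. Hence $\mu=(I,\alpha)\#m$, and (6) holds.

**The limit $\lambda\to0$.** By Lemma 3.2, $Du_\lambda$ and $\Delta u_\lambda$ are bounded. The $W^{2,r}$ and Schauder estimates then bound $u_\lambda-u_\lambda(0)$ in $C^{2+\beta}$ for some $\beta>0$. With Lemma 3.1, every sequence $\lambda\to0$ has a subsequence converging in the senses 1–3. Along it, $\alpha_\lambda$ converges uniformly, so the limit solves (6) with $\lambda=0$.

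**Uniqueness.** Under (M), inequality (9) forces $\int\Gamma_1d\mu_2=0$. Since $m_2>0$, we get $\alpha_1=\alpha_2$. Then $m_1=m_2$ by (F3), and so $\mu_1=\mu_2$. The gradients $Du_i=-D_aL(x,\alpha_i,\mu_i)$ agree, and the equation gives $\lambda u_1+\rho_1=\lambda u_2+\rho_2$. This proves uniqueness, and with it convergence of the whole family. ∎

**Theorem 3.4.** Assume A1–A6 and (S), with time-independent data. Fix $\lambda\in(0,1]$, and let $(u_\nu,m_\nu,\mu_\nu)$ solve (6) for $\nu\in(0,1]$.

(a) System (6) has a solution $(u,m,\mu)$ with $\nu=0$.

(b) If (M) holds strictly whenever $m_1\ne m_2$, this solution is unique. As $\nu\to0$, we then have $u_\nu\to u$ uniformly and in $W^{1,r}$ for all $r<\infty$, $m_\nu\to m$ weakly in $L^1$, and $\mu_\nu\to\mu$ in $W_1$.

(c) For any solution with $\nu=0$,
$$\int\big(f(\cdot,m_\nu)-f(\cdot,m)\big)(m_\nu-m)\,dx\le C\sqrt\nu.$$
If (M) and (U) hold, then also $\int(m_\nu+m)|\alpha_\nu-\alpha|^2dx\le C\sqrt\nu$. These constants do not depend on $\lambda$.

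*Proof.* Lemmas 3.2 and 2.3 give $|Du_\nu|+|\alpha_\nu|\le C$, $D^2u_\nu\le CI$, and $\operatorname{div}\alpha_\nu\ge-C$. By (F3), $\log m_\nu\in H^1$. Using it as a test function gives
$$\lambda\int(m_\nu-1)\log m_\nu+\nu\int\frac{|Dm_\nu|^2}{m_\nu}=-\int m_\nu\operatorname{div}\alpha_\nu\le C.\tag{10}$$
The function $(s-1)\log s$ is nonnegative and superlinear, so $(m_\nu)$ is uniformly integrable.

(a) Any sequence $\nu\to0$ has a subsequence along which $u_\nu\to u$ uniformly, $m_\nu\to m$ weakly in $L^1$, and $\mu_\nu\to\mu$. By (F5), $u$ is a viscosity solution of the limit equation, and $Du_\nu\to Du$ a.e. The gradients are bounded, so they also converge in $L^r$.

It follows that $\alpha_\nu\to\alpha=-D_pH(\cdot,Du,\mu)$ a.e. and boundedly. For continuous $\phi$, Egorov's theorem and uniform integrability give
$$\int\phi(x,\alpha_\nu)\,m_\nu\,dx\to\int\phi(x,\alpha)\,m\,dx.$$
So $\mu=(I,\alpha)\#m$. Admissibility passes to the limit, and (6) holds with $\nu=0$.

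(b) For two solutions, (9) gives $m_1=m_2$ and $\alpha_1=\alpha_2$ almost everywhere for this measure. Hence $\mu_1=\mu_2$, and $u_1=u_2$ by (F5). The limit in (a) is therefore independent of the subsequence.

(c) Repeat the derivation of (9), keeping the unmatched viscous terms:
$$\int c_\nu\,d(\mu-\mu_\nu)=\int\Gamma_\nu\,d\mu-\nu\int m\Delta u_\nu,\qquad \int c\,d(\mu_\nu-\mu)=\int\Gamma\,d\mu_\nu-\nu\int Du\cdot Dm_\nu.$$
Adding these identities and using A3 gives
$$\int\Gamma_\nu\,d\mu+\int\Gamma\,d\mu_\nu+\int\big(f(\cdot,m_\nu)-f(\cdot,m)\big)(m_\nu-m)\le C\nu+C\nu\int|Dm_\nu|.$$
By Cauchy–Schwarz and (10), the right side is at most $C\sqrt\nu$. The first claim follows because the gaps are nonnegative. The second follows from (M) and the quadratic lower bound on the gaps under (U). ∎

## 4 Long-Time Average Behavior

Fix $\nu\in(0,1]$. For $1\le T<\infty$, let $(u^T,m^T,\mu^T)$ solve (1) with $\lambda=0$ and $\gamma=1$, and let $\alpha^T$ be its drift. Let $(u,\rho,m,\mu)$ be an ergodic solution from Theorem 3.3, now normalized by $\int u=0$, with drift $\alpha$. Constants in this section may depend on $\nu$ and on this solution, but not on $T$.

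**Lemma 4.1.** Under (X), $\|Du^T\|_\infty+\|\alpha^T\|_\infty+\|m^T\|_\infty\le C$.

*Proof.* In the first case of (X), inequality (5) reads $\mathcal L\,\delta_hu^T\le0$. So $|Du^T|\le C$ by (F1) and A6.

In the second case, Lemma 2.3 applies with no prior gradient bound and gives $\partial_{ii}u^T\le C$. The periodic function $\partial_iu^T$ has a zero in every period of each line in direction $e_i$. Integrating from the previous zero and up to the next one gives $|\partial_iu^T|\le C$.

Lemmas 2.1(b) and 3.1 now bound $\alpha^T$ and $m^T$. ∎

**Theorem 4.2.** Assume A1–A6, (M), (U), and (X), with time-independent data. Then
$$\int_0^T\Big(\|\alpha^T(t)-\alpha\|_{L^2}^2+\|m^T(t)-m\|_{L^2}^2+W_1(\mu^T(t),\mu)^2\Big)dt\le C.\tag{11}$$
Moreover, for every $r\in[1,\infty)$, as $T\to\infty$:

1. $\alpha^T(Tt,x)\to\alpha(x)$ and $m^T(Tt,x)\to m(x)$ in $L^r([0,1]\times\mathbb T^d)$, for both $dt\,dx$ and $dt\,dm$.
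2. $W_1(\mu^T(Tt),\mu)\to0$ in $L^r(0,1)$. In particular, $dt\,\mu^T(Tt)\to dt\,\mu$ against every continuous function.
3. $u^T(Tt,\cdot)-\int u^T(Tt,y)\,dy\to u$ in $L^r(0,1;W^{1,r})$.
4. $u^T(Tt,x)/T\to(1-t)\rho$ uniformly on $[0,1]\times\mathbb T^d$.

*Proof.* **Step 1: the drift.** The function $u-\rho t$ solves the time-dependent Hamilton–Jacobi equation with data $(m,\mu)$, and the constant flow $\mu$ is admissible. Apply (4) to each of $u^T$ and $u-\rho t$, with each of the flows $\mu^T$ and $\mu$. Combining the four identities gives
$$\int_0^T\Big(\int\Gamma^Td\mu+\int\Gamma\,d\mu^T+\int(c^T-c)\,d(\mu^T-\mu)\Big)dt=-\Big[\int(u^T-u)(m^T-m)\,dx\Big]_0^T.$$
The right side is bounded, because $m^T-m$ has mean zero and $u^T-u$ has bounded oscillation by Lemma 4.1. The three terms on the left are nonnegative, the last by A3 and (M). By (U) and $\min m>0$, the first controls $\|\alpha^T-\alpha\|_{L^2}^2$. This bounds the first term of (11).

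**Step 2: the density.** By (U), $D_pH(\cdot,\mu)$ is Lipschitz in $p$, and by (X) it does not depend on $x$. So $\alpha$ is Lipschitz, and $m$ is positive and $C^1$. Set
$$\zeta=m^T/m,\qquad E(t)=\int m(\zeta-1)^2dx=\int\frac{(m^T)^2}m\,dx-1,\qquad J=\nu Dm-m\alpha.$$
Then $\operatorname{div}J=0$ and
$$\partial_tm^T=\operatorname{div}\big(\nu mD\zeta+\zeta J-m^T(\alpha^T-\alpha)\big).$$
Test this equation with $2\zeta$, as (F3) permits. The term $\int J\cdot D(\zeta^2)$ vanishes. Young's inequality and the bound on $m^T$ then give
$$E'=-2\nu\int m|D\zeta|^2+2\int m^T(\alpha^T-\alpha)\cdot D\zeta\le-\nu\int m|D\zeta|^2+C\|\alpha^T-\alpha\|_{L^2}^2.$$
Since $E$ is the variance of $\zeta$ under $m$, Poincaré's inequality gives $E\le C\int m|D\zeta|^2$. Integrating in time and using Step 1, we find $\int_0^TE\,dt\le C$. This bounds the second term of (11).

The third term is bounded because the drifts are bounded, so that
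$$W_1(\mu^T,\mu)\le\int|\alpha^T-\alpha|\,m\,dx+C\|m^T-m\|_{L^1}.$$

**Step 3: the limits.** After rescaling time to $[0,1]$, the integral in (11) is at most $C/T$. The drifts and densities are uniformly bounded, and all the joint laws lie in one $\mathcal P_R$. Assertions 1 and 2 follow.

We have $Du^T=-D_aL(x,\alpha^T,\mu^T)$ and $Du=-D_aL(x,\alpha,\mu)$, and $D_aL$ is uniformly continuous on compact sets. So $Du^T(Tt,x)\to Du(x)$ in measure and boundedly, hence in $L^r$. Poincaré's inequality gives assertion 3.

Finally, integrating the Hamilton–Jacobi equation yields
$$\frac1T\int u^T(Tt)\,dx=\frac1T\int g(x,m^T(T))\,dx+\int_t^1\!\!\int\big(f(x,m^T)-H(Du^T,\mu^T)\big)(Ts)\,dx\,ds.$$
The last integrand converges in $L^1([0,1]\times\mathbb T^d)$ to $f(x,m)-H(Du,\mu)$, whose spatial mean is $\rho$. The right side therefore tends to $(1-t)\rho$, uniformly in $t$. Since $u^T(Tt,\cdot)$ has bounded oscillation, assertion 4 follows. ∎
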